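# A sharp limit on rolled-off passivity under saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the rolled-off passivity theorem can improve on the incremental small gain theorem when one component is a saturating actuator followed by a stable, strictly proper linear filter of order $n$. With plain saturation, the admissible loop gain increases by at most a factor of two, whatever the order. If the saturation is replaced by an arbitrary causal limiter which passes admissible commands unchanged, the supremum of this factor, over all filters and limiters, is
$$\Lambda_n=2\max_{0\le\theta\le\pi}\sum_{k=1}^n\sin k\theta ,$$
which is asymptotic to $1.449\ldots\times n$. It is approached by sums of first order lags with a linear anti-windup compensator. The same argument gives a sharp bound on the shortage of incremental passivity.

## 1. Introduction

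The incremental small gain and passivity theorems [2] certify a feedback loop from, respectively, the gain or the phase of its components. Chaffey's rolled-off passivity theorem [1] uses both. A component may have a large gain $\gamma$ on pairs of inputs for which it is incrementally passive, provided that its gain on all other pairs is at most $\mu$. The product of the two large gains then drops out of the stability condition. The advantage over the small gain theorem therefore depends on how small $\mu$ can be.

Saturation is one of the effects which the theorem was designed to accommodate. The example in [1] is a unit saturation followed by the lag $1/(s+1)$. Its Scaled Relative Graph (SRG) [3, 4] lies in a cardioid, which gives $\gamma=1$ and $\mu=1/2$. One might hope to do better with a tighter bound, with a different filter, or with a better way of enforcing the actuator limit.

This paper determines what can be gained in these ways. Let $G$ be a square, stable, strictly proper filter of order $n$. With plain saturation, we show that $\mu\ge\|G\|_\infty/2$. We then allow any causal *limiter* which respects the actuator bounds and leaves admissible commands unchanged. It may be time-varying, discontinuous or infinite dimensional. The main result is that
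$$\mu\ \ge\ \|G\|_\infty/\Lambda_n$$
for every such limiter, and that the constant is best possible for every $n$. The first values are $\Lambda_1=2$, $\Lambda_2\approx3.52$ and $\Lambda_3\approx5.00$. Thus the example of [1] is optimal at first order, and exceeding the factor two requires both a higher order and a compensated actuator.

The closest earlier obstruction is that of Kulkarni and Safonov [5], who showed that broad classes of dynamic multipliers destroy the incremental positivity of static nonlinearities. Chaffey, Forni and Sepulchre [4] computed the SRG of the saturation itself. Later work has extended SRG stability tests to unstable plants and finite horizons [6, 7]. We know of no earlier lower bound on $\mu$ which holds across filters and compensators.

We use ideas from two other areas. The requirement that a compensator be inactive on admissible commands is standard in anti-windup design [8]. The limiter which we construct is an explicit instance of the plant-order synthesis of Grimm et al. [9], in which a closed loop and an open loop storage function must be ordered. The dependence on $n$ is related to the bound of Enns and Glover [10, 11], that $\|G\|_\infty$ is at most twice the sum of the Hankel singular values. From that theory we borrow the treatment of one balanced state at a time (see also [12]), and the use of widely separated poles as extremal examples. The Enns–Glover bound would give $2n$ in place of $\Lambda_n$. The sharp constant comes from showing that each state advances a certain angle by at most a fixed amount.

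Section 2 fixes notation. Section 3 reduces the choice of a limiter to a question about one linear operator. The main result, Theorem 1, is stated and proved in Section 4, and applied to feedback in Section 5.

## 2. Preliminaries

### 2.1. Signals and systems

We write $L_2$ for the square integrable $\mathbb R^m$-valued signals on $t\ge0$, and $L_2(\mathbb R)$ for those on the whole line. The Euclidean norm is $|\cdot|$. Operators are single valued. An operator is *causal* if inputs which agree up to any given time produce outputs which agree up to that time.

For a pair of distinct inputs, $\Delta u$ and $\Delta y$ denote the differences of the inputs and of the outputs. The *incremental gain* is the supremum of $\|\Delta y\|/\|\Delta u\|$. An operator is *incrementally positive* if $\langle\Delta u,\Delta y\rangle\ge0$ for all pairs.

A *filter of order $n$* is an $m\times m$ transfer matrix $G(s)=C(sI-A)^{-1}B$, where the realization is real and minimal, has $n\ge1$ states, and has $A$ Hurwitz. It acts by convolution on $L_2$ and $L_2(\mathbb R)$, with norm $\|G\|_\infty$. Its observability Gramian $W\succ0$ solves $WA+A^\top W=-C^\top C$.

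### 2.2. Scaled relative graphs and rolled-off passivity

Each pair of inputs to $H$ determines a conjugate pair of complex numbers $z$ by
$$|z|=\frac{\|\Delta y\|}{\|\Delta u\|},\qquad \operatorname{Re}z=\frac{\langle\Delta u,\Delta y\rangle}{\|\Delta u\|^2}.$$
These numbers form $\operatorname{SRG}(H)$. It lies in the closed disc $\mathcal D(c,r)$, with real centre $c$ and radius $r$, exactly when $\|\Delta y-c\Delta u\|\le r\|\Delta u\|$ for all pairs.

For $0\le c<r$ and $\mu^2=r^2-c^2$, we have
$$z\in\mathcal D(c,r)\iff |z|^2\le\mu^2+2c\operatorname{Re}z. \tag{1}$$
The corresponding supply rate is
$$\sigma(u,y):=r^2|u|^2-|y-cu|^2=\mu^2\Big|u+\frac{c}{\mu^2}y\Big|^2-\frac{r^2}{\mu^2}|y|^2. \tag{2}$$

Following [1], $H$ is *$\epsilon$-strongly incrementally $(\mu,\gamma)$-dissipative* if each $z\in\operatorname{SRG}(H)$ satisfies either $|z|\le\mu$, or both $|z|\le\gamma$ and $\operatorname{Re}z\ge\epsilon$. For $\epsilon=0$, the qualifier is dropped.

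The rolled-off passivity theorem [1] concerns operators $H_1,H_2$ on $L_2$ with parameters $(\mu_1,\gamma_1)$ and $(\mu_2,\gamma_2)$, where $H_2$ has $\epsilon>0$. It states that the loop $y=H_1(u-H_2y)$ has finite incremental gain if
$$\mu_1\mu_2<1,\qquad\mu_1\gamma_2<1,\qquad\mu_2\gamma_1<1. \tag{3}$$

Define
$$\mu_*(H):=\sup\{|z| : z\in\operatorname{SRG}(H),\ \operatorname{Re}z<0\},$$
with $\sup\varnothing=0$. Incremental $(\mu,\gamma)$-dissipativity requires $\mu\ge\mu_*(H)$. If $H$ has finite incremental gain $\gamma$, it holds with $\mu=\mu_*(H)$. By (1), an SRG contained in $\mathcal D(c,r)$ has $\mu_*(H)\le\sqrt{r^2-c^2}$.

## 3. Saturated filters

**Definition 1.** A signal is *admissible* if each of its components lies in $[-1,1]$ almost everywhere. A *limiter* is a causal operator $N:L_2\to L_2$ such that $Nu$ is admissible for every $u$, and $Nu=u$ for every admissible $u$.

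The componentwise unit saturation, $\operatorname{sat}$, is a limiter. Since bounded signals are dense and can be scaled to be admissible, $GN$ always has incremental gain at least $\|G\|_\infty$. Equality holds for $N=\operatorname{sat}$, and we treat this case first.

**Proposition 1.** *Every filter satisfies $\mu_*(G\operatorname{sat})\ge\|G\|_\infty/2$.*

*Proof.* Let $a$ be admissible and supported in $[0,T]$, and suppose that $y=Ga$ is not identically zero on $[0,T]$. Let $\chi_l$ be the indicator of $\{t\in[0,T]:\sin lt>0\}$, and let $\chi_l'=1_{[0,T]}-\chi_l$. For $\delta>0$, take
$$u_2=M\chi_l'\mathbf 1,\qquad u_1=u_2+\chi_la-\chi_l'(a+\delta y),$$
where $\mathbf 1$ is the vector of ones. For large $M$, both inputs saturate at $\mathbf 1$ wherever $\chi_l'=1$. Hence $\Delta y=G(\chi_la)$.

As $l\to\infty$, we have $\chi_la\to a/2$ and $\Delta u\to-\delta1_{[0,T]}y/2$ weakly. The restriction of $G$ to inputs supported in $[0,T]$ is Hilbert–Schmidt, so $\Delta y\to y/2$ in norm. Therefore $\langle\Delta u,\Delta y\rangle$ has a negative limit, while $\|\Delta u\|\le\|a\|+\delta\|y\|$.

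Letting $\delta\to0$ gives $\mu_*(G\operatorname{sat})\ge\|Ga\|/(2\|a\|)$. The supremum over $a$ and $T$ gives the result. ∎

A limiter with memory need not respond to fast switching in this way. It can, however, always be made to switch off once.

Let $\Pi$ be truncation to $t\le0$ on $L_2(\mathbb R)$, and put
$$K:=G\Pi .$$
This is the filter with its input disconnected at time zero. For $u\in L_2(\mathbb R)$, write
$$a=\Pi u,\qquad b=u-a,\qquad f=(I-\Pi)Ga .$$
The signal $f$ is the free response from the state $x(0)$ reached by $a$, so $\|f\|^2=x(0)^\top Wx(0)$. Moreover,
$$\langle u,Ku\rangle=\langle a,Ga\rangle+\langle b,f\rangle,\qquad\|Ku\|^2=\|\Pi Ga\|^2+\|f\|^2. \tag{4}$$
By minimality, $f\neq0$ for an open dense set of inputs.

**Lemma 1.** *Let $N$ be a limiter. For every $z_0\in\operatorname{SRG}(K)$ and $\delta>0$, there is $z\in\operatorname{SRG}(GN)$ with*
$$\operatorname{Re}z\le\operatorname{Re}z_0+\delta,\qquad|z|\ge|z_0|-\delta .$$
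*In particular, $\mu_*(GN)\ge\mu_*(K)$. If $c\ge0$ and $\operatorname{SRG}(GN)\subseteq\mathcal D(c,r)$, then $\|K-cI\|\le r$.*

*Proof.* By density and scaling, we may assume that $z_0$ comes from $u=a+b$, where $a$ is admissible and supported in $[-T_0,0]$, and $f\ne0$. Relabel time so that signals in $L_2$ begin at $-T_0$. This does not require $N$ to be time-invariant.

Take $T$ so large that $f_T=1_{(0,T]}f$ is nonzero. The signal $w=G^*f_T$ vanishes for $t>T$. Define
$$u_2=-1_{(0,T]}\operatorname{sign}(w),\qquad u_1=u_2+a-\|b\|\frac{f_T}{\|f_T\|},$$
with the sign taken componentwise. Then $\|\Delta u\|=\|u\|$ and $Nu_2=u_2$.

Since $u_1$ agrees with the admissible signal $a$ for $t\le0$, causality gives
$$Nu_1-Nu_2=a+q,$$
with $q$ supported in $t>0$. On $(0,T]$, each component satisfies $q_iw_i=(Nu_1)_iw_i+|w_i|\ge0$. Consequently
$$\langle f_T,Gq\rangle=\langle w,q\rangle\ge0 .$$
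As $\Delta y=Ga+Gq$ and $Gq$ vanishes for $t\le0$, this one inequality gives both
$$\langle\Delta u,\Delta y\rangle\le\langle a,Ga\rangle-\|b\|\|f_T\|,\qquad\|\Delta y\|^2\ge\|\Pi Ga\|^2+\|f_T\|^2 .$$
Let $T\to\infty$ and compare with (4), using $\langle b,f\rangle\ge-\|b\|\|f\|$.

This proves the first statement, and the bound on $\mu_*$ follows. The last statement holds because $|z-c|^2=|z|^2-2c\operatorname{Re}z+c^2$ is nondecreasing in $|z|$ and nonincreasing in $\operatorname{Re}z$. ∎

Rolled-off passivity is a disjunction of quadratic conditions. For the linear operator $K$, the bound on $\mu$ can be certified by a single disc. This is the S-procedure, and reflects the hyperbolic convexity of linear SRGs [13].

**Lemma 2.** *We have $\mu_*(K)>0$. For each $\mu\ge\mu_*(K)$, there is $c\ge0$ with $\|K-cI\|\le\sqrt{c^2+\mu^2}$.*

*Proof.* Put $q_0(u)=\mu^2\|u\|^2-\|Ku\|^2$ and $q_1(u)=-\langle u,Ku\rangle$. If $f\ne0$ and $b$ is a large negative multiple of $f$, then $q_1(u)>0$ by (4). Thus $\mu_*(K)>0$.

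Dines' theorem [14] states that the joint range of two real quadratic forms is a convex cone. It holds in any dimension, since it suffices to apply it to planes. The joint range of $(q_0,q_1)$ misses the open quadrant $\{q_0<0,\ q_1>0\}$. Separation gives $\alpha q_0\ge\beta q_1$, with $\alpha,\beta\ge0$ not both zero.

Since $q_1$ takes a positive value, $\alpha>0$. The claim follows with $c=\beta/(2\alpha)$. ∎

We next express the disc condition in state space. In the next two lemmas, $0\le c<r$, $\mu^2=r^2-c^2$, and
$$Q:=(r^2/\mu^2)W .$$

**Lemma 3.** *If $\|K-cI\|<r$, there is a symmetric matrix $P$ such that*
$$P\succ Q,\qquad 2x^\top P(Ax+Bu)\le\sigma(u,Cx)\quad\text{for all }x,u. \tag{5}$$

*Proof.* Choose $r_0$ with $\|K-cI\|<r_0<r$. As $K$ has a nontrivial kernel, $r_0>c$. For $a$ supported in $t\le0$, put
$$J(a)=\int_{-\infty}^0\sigma(a,Ga)\,dt .$$
Apply $\|Ku-cu\|\le r_0\|u\|$ to $u=a-cf/(r_0^2-c^2)$. Using (2) on $t>0$, with $r_0$ in place of $r$, gives
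$$J(a)-(r^2-r_0^2)\|a\|^2\ \ge\ \frac{r_0^2}{r_0^2-c^2}\|f\|^2\ \ge\ x(0)^\top Qx(0). \tag{6}$$

Thus $J$ is a bounded, coercive quadratic form. The map $a\mapsto x(0)$ is bounded and onto, so the minimum of $J$ subject to $x(0)=x$ is a quadratic form $x^\top Px$. This is Willems' required supply [15]. By (6), $P\succ Q$.

Extend a minimizing input by a constant $u$ for a time $h$. Time-invariance of $G$ gives
$$x(h)^\top Px(h)\le x^\top Px+\int_0^h\sigma(u,Cx(t))\,dt .$$
Subtract $x^\top Px$, divide by $h$, and let $h\to0$. ∎

**Lemma 4.** *Suppose that (5) holds. Put $R=P-Q$ and $F=(B^\top Q-cC)/\mu^2$. Then*
$$
\begin{aligned}
v&=\operatorname{sat}(u+F\zeta),\\
e&=u-v-(c/\mu^2)C\zeta,\\
\dot\zeta&=A\zeta+cR^{-1}C^\top e,\qquad\zeta(0)=0,
\end{aligned}\tag{7}
$$
*defines a limiter $N:u\mapsto v$ with $\operatorname{SRG}(GN)\subseteq\mathcal D(c,r)$.*

*Proof.* The vector field is globally Lipschitz, so there is a unique solution, which depends causally on $u$. The output is admissible. If $u$ is admissible, the solution is $\zeta=0$, $v=u$.

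Let $\dot x=Ax+Bv$, $x(0)=0$ and $y=Cx$. From here on, each variable denotes the difference between two solutions. The slope bounds of the saturation give
$$v^\top(u+F\zeta-v)\ge0. \tag{8}$$
Set $\xi=x+\zeta$ and $p=v+(c/\mu^2)C\xi$. Then
$$\dot\xi=A\xi+Bv+cR^{-1}C^\top e,\qquad p+e=u+(c/\mu^2)y .$$
The definition of $Q$, together with (2) and (5), gives
$$
\begin{aligned}
2x^\top Q(Ax+Bv)&=-(r^2/\mu^2)|y|^2+2v^\top B^\top Qx,\\
2\xi^\top R(A\xi+Bv)&\le\mu^2|p|^2-2v^\top B^\top Q\xi .
\end{aligned}
$$
Let $V=x^\top Qx+\xi^\top R\xi$. Since $cC\xi=\mu^2(p-v)$,
$$
\begin{aligned}
\dot V&\le-\frac{r^2}{\mu^2}|y|^2+\mu^2|p|^2+2\mu^2p^\top e-2v^\top(\mu^2e+B^\top Q\zeta)\\
&=\sigma(u,y)-\mu^2|e|^2-2\mu^2v^\top(u+F\zeta-v).
\end{aligned}
$$
By (8), it follows that
$$\mu^2\int_0^t|e|^2\le\int_0^t\sigma(u,y)\qquad\text{for all }t\ge0 .$$
The right side is at most $r^2\|u\|^2$. Comparison with the zero solution shows that $e\in L_2$. Since $A$ is Hurwitz, $\zeta\in L_2$ and $v\in L_2$, so $N$ is a limiter. Letting $t\to\infty$ gives $\|y-cu\|\le r\|u\|$. ∎

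**Proposition 2.** *For every filter, the infimum of $\mu_*(GN)$ over all limiters is $\mu_*(K)$. It equals the infimum of the $\mu>0$ for which (5) holds for some $P$ and some $c\ge0$, with $r^2=c^2+\mu^2$.*

*Proof.* If $\mu>\mu_*(K)$, Lemma 2 gives $c$ with $\|K-cI\|<\sqrt{c^2+\mu^2}$, so (5) is feasible by Lemma 3. Whenever (5) is feasible, Lemma 4 gives a limiter with $\mu_*(GN)\le\mu$. Every limiter has $\mu_*(GN)\ge\mu_*(K)$ by Lemma 1. ∎

By a Schur complement, (5) is a linear matrix inequality in $(P,c,\mu^2)$. The optimum for a given filter is therefore the value of a semidefinite program.

## 4. A sharp limit on rolled-off passivity

For $0<\phi\le\pi/2$, define
$$\lambda_n(\phi):=\cos\phi-\cos\big(\min\{(2n+1)\phi,\pi\}\big).$$

**Theorem 1.** *Let $G$ be a filter of order $n$, with any number of channels, and let $N$ be a limiter.*

1. *If $GN$ is incrementally $(\mu,\gamma)$-dissipative, then $\|G\|_\infty\le\Lambda_n\mu$.*
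2. *If $r>0$, $0<\phi\le\pi/2$ and $\operatorname{SRG}(GN)\subseteq\mathcal D(r\cos\phi,r)$, then $\|G\|_\infty\le\lambda_n(\phi)\,r$.*
3. *If $\nu\ge0$ and $\langle\Delta u,\Delta y\rangle\ge-\nu\|\Delta u\|^2$ for all pairs of inputs to $GN$, then $\|G\|_\infty\le4n(n+1)\nu$.*

*For every $n$, the constants in statements 1 and 3 are best possible. So is the constant in statement 2 when $\phi\le\pi/(2n+1)$. All three are approached by scalar sums of $n$ lags with positive coefficients, with limiters of the form (7).*

The extremal filters are themselves passive, so the obstruction is caused entirely by the actuator limit. The Riemann sums defining $\Lambda_n$ give
$$\frac{\Lambda_n}{n}\to2\max_{0<x\le\pi}\frac{1-\cos x}{x}=1.449\ldots$$

For comparison, (6) implies $\|f\|\le\mu\|a\|$, which bounds the Hankel norm of $G$ by $\mu$. This is the route by which [10, 11] would give the weaker constant $2n$.

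The proof rests on two lemmas. The first constructs a path of $n$ steps from the high frequency response to the response at any given frequency, and bounds each step. The second constructs filters which take the largest possible step every time.

**Lemma 5.** *If $r>0$, $0<\phi\le\pi/2$ and $\|K-r\cos\phi\,I\|\le r$, then $\|G\|_\infty\le\lambda_n(\phi)\,r$.*

*Proof.* Put $c=r\cos\phi$. Increasing $r$ slightly with $c$ fixed, and using continuity of $\lambda_n$, we may assume $\|K-cI\|<r$. After scaling $G$, we may also assume $r=1$, so that $c=\cos\phi$ and $\mu=\sin\phi$.

Take $P$ from Lemma 3. Let $Q_0\succ0$ solve $Q_0A+A^\top Q_0=-I$, and choose $\eta>0$ so small that $Q+\eta Q_0\prec P$. Change state coordinates so that
$$Q+\eta Q_0=I,\qquad P=\operatorname{diag}(p_1,\dots,p_n),\qquad p_k>1 .$$
Fix $\omega\in\mathbb R$, and put $A_\omega=A-j\omega I$. For complex vectors $x$ and $u$,
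$$2\operatorname{Re}x^*P(A_\omega x+Bu)\le|u|^2-|Cx-cu|^2, \tag{9}$$
$$2\operatorname{Re}x^*A_\omega x<-|Cx|^2/\sin^2\phi\qquad(x\ne0). \tag{10}$$
By (10), every leading principal submatrix of $A_\omega$ is invertible.

*The path.* Fix a unit vector $u\in\mathbb C^m$. For $0\le k\le n$, let $x^k$ be the unique vector supported on the first $k$ coordinates for which
$$\rho^k:=A_\omega x^k+Bu$$
vanishes on those coordinates. Put $y_k=Cx^k-cu$. Then
$$y_0=-cu,\qquad y_n-y_0=G(j\omega)u .$$

*One step.* Fix $k\ge1$. Put $d=x^k-x^{k-1}$ and $\beta=2\operatorname{Re}\big(\overline{x^k_k}\,\rho^{k-1}_k\big)$.

The vector $d$ is supported on the first $k$ coordinates, and $d_k=x^k_k$. The first $k-1$ entries of $A_\omega d=\rho^k-\rho^{k-1}$ vanish, and its $k$th entry is $-\rho^{k-1}_k$. Hence (10) gives
$$\beta=-2\operatorname{Re}d^*A_\omega d\ \ge\ |y_k-y_{k-1}|^2/\sin^2\phi .$$

Now apply (9) to $x=(1-t)x^{k-1}+tx^k$, with $0\le t\le1$. Only coordinate $k$ contributes to the left side, which equals $p_kt(1-t)\beta$. Since $p_k>1$,
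$$|(1-t)y_{k-1}+ty_k|^2+t(1-t)\frac{|y_k-y_{k-1}|^2}{\sin^2\phi}\le1 .$$
In particular, $|y_{k-1}|\le1$ and $|y_k|\le1$. Expanding the first term gives, for $0<t<1$,
$$\cot^2\phi\;|y_k-y_{k-1}|^2\le\frac{1-|y_{k-1}|^2}{t}+\frac{1-|y_k|^2}{1-t}.$$
Taking the infimum over $t$, we obtain
$$\cos\phi\;|y_k-y_{k-1}|\le\sin\phi\left(\sqrt{1-|y_{k-1}|^2}+\sqrt{1-|y_k|^2}\right). \tag{11}$$

*The angle.* Since $|y_0|=\cos\phi$, the triangle inequality gives
$$\big|\cos\phi-|y_k-y_0|\big|\le|y_k|\le1 .$$
We may therefore define $\theta_k\in[0,\pi]$ by $\cos\theta_k=\cos\phi-|y_k-y_0|$. Then $\theta_0=\phi$, and
$$\sqrt{1-|y_k|^2}\le\sin\theta_k,\qquad\cos\theta_{k-1}-\cos\theta_k\le|y_k-y_{k-1}| .$$
Substituting in (11) yields
$$\cos\phi\,(\cos\theta_{k-1}-\cos\theta_k)\le\sin\phi\,(\sin\theta_{k-1}+\sin\theta_k),$$
or equivalently
$$\sin\frac{\theta_k+\theta_{k-1}}2\;\sin\left(\frac{\theta_k-\theta_{k-1}}2-\phi\right)\le0 .$$
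If $\theta_k>\theta_{k-1}$, the first factor is positive, and so $\theta_k-\theta_{k-1}\le2\phi$.

It follows that $\theta_n\le\min\{(2n+1)\phi,\pi\}$. Therefore
$$|G(j\omega)u|=\cos\phi-\cos\theta_n\le\lambda_n(\phi).$$
Both $\omega$ and $u$ were arbitrary. ∎

**Lemma 6.** *Let $0<\phi\le\pi/(2n+1)$ and $0<\varepsilon<1$. Define*
$$G_\varepsilon(s)=\sum_{k=1}^n\frac{g_k}{1+T_ks},\qquad T_k=\varepsilon^{1-k},\qquad g_k=2\sin\phi\,\sin2k\phi .$$
*Then $G_\varepsilon$ has order $n$ and $\|G_\varepsilon\|_\infty=\lambda_n(\phi)$. Moreover, $K_\varepsilon=G_\varepsilon\Pi$ satisfies*
$$\limsup_{\varepsilon\to0}\|K_\varepsilon-\cos\phi\,I\|\le1 .$$

*Proof.* The coefficients $g_k=\cos((2k-1)\phi)-\cos((2k+1)\phi)$ are positive, and sum to $\lambda_n(\phi)$. This gives the order and the norm.

Introduce the unit vectors
$$e_k=\big(-\cos((2k+1)\phi),\ (-1)^k\sin((2k+1)\phi)\big),\qquad0\le k\le n,$$
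and their differences $d_k=e_k-e_{k-1}$. The first component of $d_k$ is $g_k$. Because of the alternating signs,
$$|d_k|=2\sin2k\phi=g_k/\sin\phi. \tag{12}$$

Let $u=a+b$ have norm one, and let $x_k$ be the response of $1/(1+T_ks)$ to $a$. For $t\le0$, the signal $K_\varepsilon u-\cos\phi\,u$ is the first component of
$$Y=e_0a+\sum_kd_kx_k .$$
Since $|e_k|=|e_{k-1}|$, we have $-2e_0\cdot d_k=|d_k|^2+2\sum_{i<k}d_i\cdot d_k$. Expanding $|Y|^2$ then gives
$$a^2-|Y|^2=\sum_k|d_k|^2x_k(a-x_k)+2\sum_{i<k}(d_i\cdot d_k)\,x_k(a-x_i). \tag{13}$$

Put $h_k=\sqrt{T_k/2}\;x_k(0)$. By Cauchy–Schwarz, $|h_k|\le1/2$. Also $\|x_k\|\le1$ and $\|a-x_k\|\le1$. Using $a-x_k=T_k\dot x_k$, we find
$$\int_{-\infty}^0x_k(a-x_k)\,dt=h_k^2 .$$
For $i<k$, integration by parts gives
$$\int_{-\infty}^0x_k(a-x_i)\,dt=2\sqrt{\frac{T_i}{T_k}}\,h_ih_k-\frac{T_i}{T_k}\int_{-\infty}^0x_i(a-x_k)\,dt=O(\sqrt\varepsilon).$$
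Here and below, the error terms are uniform in $u$.

The free response is $f(t)=\sum_kg_kx_k(0)\exp(-t/T_k)$, so
$$\|f\|^2=\sum_{i,k}\frac{2\sqrt{T_iT_k}}{T_i+T_k}\,g_ig_kh_ih_k=\sum_kg_k^2h_k^2+O(\sqrt\varepsilon).$$
Integrating (13) and using (12), we obtain
$$\|a\|^2-\|\Pi(K_\varepsilon u-\cos\phi\,u)\|^2\ge\frac{\|f\|^2}{\sin^2\phi}-O(\sqrt\varepsilon).$$
On $t>0$, identity (2) gives
$$\|b\|^2-\|f-\cos\phi\,b\|^2\ge-\frac{\|f\|^2}{\sin^2\phi}.$$
Adding these inequalities proves $\|K_\varepsilon u-\cos\phi\,u\|^2\le1+O(\sqrt\varepsilon)$. ∎

*Proof of Theorem 1.* Statement 2 follows from Lemmas 1 and 5.

For statement 1, note that for $0<\phi\le\pi/2$,
$$2\sum_{k=1}^n\sin2k\phi=\frac{\cos\phi-\cos((2n+1)\phi)}{\sin\phi}\le\frac{\lambda_n(\phi)}{\sin\phi},$$
with equality when $\phi\le\pi/(2n+1)$. For $\phi\ge\pi/(2n+1)$, the right side is $\cot(\phi/2)$, which is decreasing. Hence
$$\Lambda_n=\max_{0<\phi\le\pi/2}\frac{\lambda_n(\phi)}{\sin\phi}, \tag{14}$$
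and the maximum is attained at some $\phi\le\pi/(2n+1)$.

If $GN$ is incrementally $(\mu,\gamma)$-dissipative, then $\mu\ge\mu_*(K)>0$ by Lemmas 1 and 2. Take $c$ from Lemma 2, and write $c=r\cos\phi$, $\mu=r\sin\phi$. Lemma 5 and (14) give $\|G\|_\infty\le\Lambda_n\mu$.

For statement 3, Lemma 1 gives $\langle u,Ku\rangle\ge-\nu\|u\|^2$. For every $c>0$, therefore,
$$\|K-cI\|\le r,\qquad r^2:=c^2+2c\nu+\|K\|^2 .$$
Write $c=r\cos\phi$. As $c\to\infty$, we have $\phi\to0$ and $r\sin^2\phi\to2\nu$. For small $\phi$,
$$\lambda_n(\phi)=2\sin(n\phi)\sin((n+1)\phi)\le2n(n+1)\sin^2\phi .$$
Lemma 5 now gives $\|G\|_\infty\le4n(n+1)\nu$.

It remains to prove sharpness. Fix $\phi\le\pi/(2n+1)$ and $0<\delta<1$, and put $c=\cos\phi$. By Lemma 6, for small $\varepsilon$,
$$\|(1-\delta)K_\varepsilon-cI\|\le(1-\delta)\|K_\varepsilon-cI\|+\delta c<1 .$$
Apply Lemmas 3 and 4 to $G=(1-\delta)G_\varepsilon$. They give a limiter with
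$$\operatorname{SRG}(GN)\subseteq\mathcal D(\cos\phi,1),\qquad\|G\|_\infty=(1-\delta)\lambda_n(\phi). \tag{15}$$
Letting $\delta\to0$ proves that statement 2 is sharp.

By (1), this operator is incrementally $(\sin\phi,\,1+\cos\phi)$-dissipative. Choosing the maximizer in (14) proves that statement 1 is sharp.

The operator also satisfies the hypothesis of statement 3 with $\nu=1-\cos\phi$. Since $\lambda_n(\phi)/(1-\cos\phi)\to4n(n+1)$ as $\phi\to0$, that statement is sharp too. ∎

## 5. Feedback examples

The small gain theorem applies to the loop formed by $H_1$ and $G\operatorname{sat}$ when $k\|G\|_\infty<1$, where $k$ is the incremental gain of $H_1$. Theorem 1 determines how far rolled-off passivity can raise this threshold.

**Corollary 1.** *Let $H_2=GN$, where $G$ is a filter of order $n$ and $N$ is a limiter.*

1. *If the rolled-off passivity theorem applies to $H_1$ and $H_2$, in either order, and $H_1$ has incremental gain $k$, then $k\|G\|_\infty<\Lambda_n$. If $N=\operatorname{sat}$, then $k\|G\|_\infty<2$.*
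2. *For every $0<k<\Lambda_n$, there are a scalar $G$ with $\|G\|_\infty=1$ and a limiter $N$ such that the theorem applies to every incrementally positive $H_1$ of gain at most $k$.*
3. *Suppose that $k\|G\|_\infty>\Lambda_n$, or that $N=\operatorname{sat}$ and $k\|G\|_\infty>2$. Then there is a linear, incrementally positive, possibly noncausal $H_1$ of gain at most $k$ for which the loop has two solutions for one input.*

*Proof.* In statement 1, $k\le\max\{\mu_1,\gamma_1\}$. The conditions (3) are symmetric in the two indices and imply $k\mu_2<1$. Apply Theorem 1 or Proposition 1.

For statement 2, rescale (15) so that $\|G\|_\infty=1$. This gives $\operatorname{SRG}(GN)\subseteq\mathcal D(c,r)$, with $c>0$ and $\mu_0:=\sqrt{r^2-c^2}<1/k$. Choose $\mu_2\in(\mu_0,1/k)$. By (1), $GN$ is $\epsilon$-strongly incrementally $(\mu_2,c+r)$-dissipative, with
$$\epsilon=\frac{\mu_2^2-\mu_0^2}{2c}.$$
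Then (3) holds with $\mu_1=0$ and $\gamma_1=k$.

In statement 3, $k\mu_*(GN)>1$. Indeed, the proof of Theorem 1 shows that $\mu_*(GN)\ge\mu_*(K)\ge\|G\|_\infty/\Lambda_n$, and Proposition 1 covers the saturation. So there are inputs $w_1,w_2$ to $H_2$ whose difference $\Delta w$ and output difference $\Delta y$ satisfy
$$\langle\Delta w,\Delta y\rangle<0,\qquad\|\Delta w\|<k\|\Delta y\| .$$
Let $U$ be the plane rotation, through an angle less than $\pi/2$, which takes the direction of $\Delta y$ to that of $-\Delta w$. Extend it by the identity on the orthogonal complement, and put
$$H_1=\frac{\|\Delta w\|}{\|\Delta y\|}\,U .$$
This operator is invertible and incrementally positive, has gain less than $k$, and maps $\Delta y$ to $-\Delta w$. Hence $H_1^{-1}w_i+H_2w_i$ is the same signal for $i=1,2$. ∎

The theorem of [1] allows noncausal operators. Statement 3 therefore shows that no other argument can raise the threshold under the same hypotheses on $H_1$.

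**Example 1.** Let $G=1/(s+1)$ and $N=\operatorname{sat}$, as in [1]. For increments, $\dot y=v-y$ and $v(u-v)\ge0$. Therefore
$$\tfrac14u^2+uy-y^2-\frac{d}{dt}y^2=\big(\tfrac12u+y-v\big)^2+v(u-v)\ge0 .$$
This recovers the value $\mu=1/2$ given in [1]. Since $\Lambda_1=2$, no limiter can reduce it. Likewise, the cardioid of [1] extends to real part $-1/8$, and statement 3 of Theorem 1 shows that no limiter can reduce this shortage of passivity.

**Example 2.** Consider the passive filter
$$G(s)=\frac12\left(\frac1{1+s}+\frac1{1+Ts}\right),\qquad T>1,$$
in feedback with an incrementally positive system of gain at most $k$. With plain saturation, finite incremental gain cannot be guaranteed for this class when $k>2$, whatever the value of $T$.

Up to scale, $G$ is the filter of Lemma 6 with $n=2$, $\phi=\pi/6$ and $\varepsilon=1/T$. For any $k<2\sqrt3\approx3.46$ and sufficiently large $T$, the two-state limiter (7) therefore allows the rolled-off passivity theorem to certify the loop. No limiter, and no other second order filter of unit gain, can raise the threshold beyond $\Lambda_2\approx3.52$.

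## 6. Conclusions

For a stable, strictly proper filter behind a plain saturation, rolled-off passivity can at most double the loop gain allowed by the small gain theorem. Compensating the actuator raises the best possible factor to $\Lambda_n$, which grows linearly with the order of the filter. Linear anti-windup compensators approach this limit, and no causal limiter exceeds it.

The lower bounds use the requirement that every admissible command be passed unchanged. They do not cover limiters which give up part of the linear range. They also concern guarantees for a class of feedback operators: a particular loop may remain incrementally stable at higher gains.
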